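# A Cable-Length Waterbed Bound for the Planar Double Drone-Bar Transportation System

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two drones carry a bar, the cable length changes from task to task, and it is desirable to keep the same controller. The outer loop law of Zhang et al. allows this, since one set of gains stabilizes hover for every length. This paper determines how much of that property survives when the attitude dynamics are included. The model is planar, with known masses and taut massless cables of equal length, and all stability statements are local. For vertical cables, we consider every continuously differentiable controller that is independent of the length, has bounded gains at hover, and has no undelayed linear feedback of the cable rates. It may be nonlinear, dynamic, centralized and time-varying. We prove that its decay rate, integrated over the swing frequency, exceeds its integrated growth rate by at most $\pi\kappa/4$, where $\kappa$ is the mean direct gain from cable angle to torque in the faster swing mode. The constant $\pi/4$ is optimal for all masses. Hence no such controller stabilizes every length exponentially if the cables are unmeasured, or are measured with any latency. Two constructions that measure only the drones mark the limits of this obstruction. It disappears at every drone separation other than the bar length, and it disappears if asymptotic stability suffices.

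## 1 Introduction

Long loads such as pipes and beams are conveniently carried by two drones, each holding one end by a cable. The swing of the load is not directly actuated, and its frequency is set by the cable length. Since cables are exchanged between tasks, a controller that does not need this length is of practical value.

Several control methods are available for this system. Pereira and Dimarogonas [2] give gain conditions for a particular law with an attitude inner loop. Goodman and Colombo [3] design a geometric controller for elastic cables. Gabellieri et al. [4] show that nonvertical cables make an admittance scheme more robust to parameter errors, with the drones modeled as double integrators. For a single drone, Taki and Umemoto [5] estimate the swing frequency from inertial data and test the method on several lengths. These works study specific controllers and do not limit what others can achieve.

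The starting point of this paper is the cooperative law of Zhang, Fang, Liang, Lin and He [1]. It places the drones one bar length apart, so that the cables hang vertically. The law does not contain the cable length, so Theorem 1 of [1] holds for all lengths with the same gains. That theorem treats the thrust vectors as inputs and leaves the attitudes to a separate inner loop. It is natural to ask whether some controller retains this independence when the inputs are the thrusts and torques.

The mechanism of failure is classical for a very light load and a linear time-invariant controller. Stability against all passive loads requires passivity [6], and Bode's integral relations [7] show that a sufficiently fast roll-off prevents it. Three difficulties keep this argument from answering the question. 1) The loads form a one-parameter family with a fixed mass, which need not be small. 2) The length enters through two cables, and the drones may exchange information. 3) Time-varying feedback can overcome robustness limits of time-invariant feedback [9]. The Bode integral for periodic systems [8] does not settle the matter, because it constrains the sensitivity of a single plant.

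We therefore continue the cable length to complex values and compare the hanging load with an inverted one. The use of subharmonicity to bound Lyapunov exponents is due to Herman [10] and to Craig and Simon [11]. To our knowledge, the resulting inequality for decay rates is new. The contributions are as follows.

1. For vertical cables, an integral bound on the decay rate is proved for all controllers satisfying Assumption 2 below (Theorem 1). Its constant is optimal for all masses (Theorem 2).
2. Consider smooth time-invariant controllers that measure only the drones. One such controller can exponentially stabilize all cable lengths if and only if the drone separation differs from the bar length (Corollary 1 and Theorem 3). Thus the formation of [1] is the only exceptional one among level formations.
3. In that formation, one such controller still makes hover locally asymptotically stable for all lengths (Theorem 4).

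Section 2 presents the model. Section 3 proves the bound, and Section 4 gives the three constructions. Section 5 contains an example, and Section 6 concludes the paper.

## 2 System Model Development

Let $\xi_i=(y_i,z_i)$ and $m_i$ be the positions and masses of the drones ($i=1,2$) and of the bar's midpoint ($i=3$). The bar has length $a$, angle $\theta_3$ and moment of inertia $J_3\ge0$. The inertia matrix of [1] corresponds to $J_3=0$. Both cables have length $l$. Their angles are measured in the same sense, so $\vartheta=(\theta_1,-\theta_2)$ in the notation of [1]. Put
$$n_i=(-\sin\vartheta_i,\cos\vartheta_i),\quad b_i=(\sin\phi_i,\cos\phi_i),\quad n_3=(\cos\theta_3,\sin\theta_3),\quad \mathbf e=(0,1),$$
where $\phi_i$ is the attitude of drone $i$. Then $\xi_{1,2}=\xi_3\mp\frac a2n_3+l\,n_{1,2}$, and
$$
\begin{aligned}
m_i\ddot\xi_i&=f_ib_i-m_ig\mathbf e-T_in_i, & \ddot\phi_i&=\tau_i,\\
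m_3\ddot\xi_3&=T_1n_1+T_2n_2-m_3g\mathbf e, & J_3\ddot\theta_3&=\tfrac a2\,n_3\times(T_2n_2-T_1n_1).
\end{aligned}\tag{1}
$$
Here $T_i$ are the tensions, and the inputs are the thrusts $f_i$ and the normalized torques $\tau_i$.

**Assumption 1.** The cables are taut, and every parameter except $l$ is fixed and known.

Tautness holds automatically for states and inputs near hover. The two targets are at equal height and a distance $d>0$ apart. The drones' position errors are $e_\xi=(e_y,e_z)$, with $e_y,e_z\in\mathbb R^2$. Except in Section 4.2, we take $d=a$ as in [1]. Hover is then $X=0$ for every $l$, where
$$x=(e_\xi,\theta_3,\phi,\dot e_\xi,\dot\theta_3,\dot\phi),\qquad X=(x,\vartheta,\dot\vartheta).$$
The hover thrusts are $f_i^*=(m_i+m_3/2)g$. With $\mathbf 1=(1,1)^T$, define
$$M=\operatorname{diag}\Big(\frac{m_3}{2m_1},\frac{m_3}{2m_2}\Big),\quad S=M+\tfrac12\mathbf 1\mathbf 1^T,\quad \psi=S^{-1}(I+M)\phi,\quad u=S^{-1}(I+M)\tau .$$
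To first order, $\ddot y_3=-\frac g2\mathbf 1^T\vartheta$ and $l\ddot\vartheta_i=\ddot y_3-\ddot y_i$. The linearization of (1) is therefore
$$\ddot e_y=g(M\vartheta+S\psi),\qquad \ddot\vartheta=-\frac gl\,S(\vartheta+\psi),\qquad \ddot\psi=u,\qquad M_z\ddot e_z=f-f^*,\tag{2}$$
with $a\ddot\theta_3=\ddot e_{z_2}-\ddot e_{z_1}$. The matrix $M_z$ is positive definite and independent of $l$. The coordinates are redundant: physical states satisfy
$$e_{y_1}+l\vartheta_1=e_{y_2}+l\vartheta_2,\qquad a\theta_3=e_{z_2}-e_{z_1},\tag{3}$$
together with the same relations for the rates.

The matrix $S$ is positive definite with positive entries. Its eigenvalues can thus be written as $\sigma^2$ and $\varrho^2\sigma^2$, with $0<\varrho<1$. Let $v_1,v_2$ be corresponding orthonormal eigenvectors, where $v_1$ has positive entries. We write $\vartheta^{(j)}=v_j^T\vartheta$, and likewise for $\psi$ and $u$. Cable lengths are parametrized by the faster swing frequency
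$$\Omega=\sigma\sqrt{g/l}\in(0,\infty).$$

## 3 Performance Limitation

### 3.1 Controller Class

Fix a delay $h>0$ and consider controllers
$$\dot\zeta=\mathcal F\big(t,\zeta,X(t),X(t-h)\big),\qquad (f,\tau)=\mathcal U\big(t,\zeta,X(t),X(t-h)\big).\tag{4}$$
The state $\zeta$ has any finite dimension, $\zeta(0)=0$, and $X(t)=0$ for $t<0$. The delayed argument need not be used.

**Assumption 2.** The maps $\mathcal F,\mathcal U$ do not depend on $l$. They and their Jacobians with respect to the arguments other than $t$ are continuous. Hover with $\zeta=0$ is an equilibrium. At this equilibrium the Jacobians are bounded in $t$, and those with respect to the undelayed rate $\dot\vartheta(t)$ vanish.

Using the derivative at hover with respect to the undelayed angle, define the *direct swing gain* and its mean:
$$k(t)=-\frac{\partial u^{(1)}}{\partial\vartheta^{(1)}},\qquad \kappa=\liminf_{t\to\infty}\frac1t\int_0^tk(s)\,ds .$$
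Let $\Phi(t;\Omega)$ map a physical initial state $X(0)$ to $X(t)$ in the linearized closed loop. The *decay rate* is the Borel function
$$\alpha(\Omega)=-\limsup_{t\to\infty}\frac1t\log\|\Phi(t;\Omega)\|,\qquad \alpha^\pm=\max(\pm\alpha,0).$$

A controller *exponentially stabilizes* a length if the nonlinear closed loop satisfies $|X(t)|\le ce^{-\alpha_0t}|X(0)|$ for all small $X(0)$ and some $c,\alpha_0>0$. The constants and the neighborhood may depend on $l$. Differentiating at $X(0)=0$ for each fixed $t$ then gives $\alpha(\Omega)\ge\alpha_0>0$.

***Remark 1:*** We have $\kappa=0$ if the cables are not measured, or if their angles and rates arrive with latency $h$. By (2), a lateral accelerometer counts as a cable angle sensor.

***Remark 2:*** The outer loop of [1], with force inputs, is exponentially stable for every $l$. Its linearization has positive definite mass and stiffness matrices and damps all of $\dot e_\xi$. An undamped mode would have $e_\xi=0$ and no horizontal control force, and hence $\vartheta=0$.

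***Remark 3:*** The swing rates enter the law of [1] only through cubic terms, which Assumption 2 permits. An exact tracking inner loop such as [12] also needs two derivatives of the commanded attitude, and these contain $\dot\vartheta$ linearly. Assumption 2 excludes such a cascade if that signal is instantaneous, and covers it if the signal has any latency. The results below therefore do not contradict [1].

### 3.2 Decay Rate Analysis

**Theorem 1.** *Let $d=a$, and let Assumptions 1 and 2 hold. There are constants $C,\lambda_0$, depending only on the fixed parameters, on $h$ and on the bound for the Jacobians, such that $\alpha\ge-C$ and*
$$\int_0^\infty\frac{\alpha(\Omega)}{1+\Omega^2/\lambda^2}\,d\Omega\le\frac\pi4\kappa+\frac C\lambda\qquad(\lambda\ge\lambda_0).\tag{5}$$
*Consequently,*
$$\int_0^\infty\alpha^+(\Omega)\,d\Omega\;\le\;\frac\pi4\kappa+\int_0^\infty\alpha^-(\Omega)\,d\Omega .\tag{6}$$

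**Proof:** Put $\eta_j=\vartheta^{(j)}+\psi^{(j)}$, $\chi=(x,\zeta)$ and $\Xi=(\eta,\dot\eta,\chi)$. By (2) and Assumption 2, the linearized closed loop has the form
$$
\begin{aligned}
\ddot\eta&=-\Omega^2\operatorname{diag}(1,\varrho^2)\,\eta+A_1\eta+A_2\chi+A_3\Xi(t-h),\\
\dot\chi&=A_4\eta+A_5\chi+A_6\Xi(t-h),
\end{aligned}\tag{7}
$$
with $\Xi=0$ at negative times. The matrices $A_j(t)$ are real, bounded and independent of $\Omega$, and $(A_1)_{11}=-k$.

We now allow complex $\Omega$ in (7). Solving on successive intervals of length $h$ shows that, for fixed $t$ and $\Xi(0)$, the solution is an even entire function of $\Omega$. The rest of the proof has three steps.

**Step 1: Growth for complex $\Omega$.** For $|\Omega|\ge1$, set $\tilde\Xi=(\eta_1,\varrho\eta_2,\dot\eta/\Omega,\chi/\Omega)$. Then
$$\dot{\tilde\Xi}=\Omega\mathcal J\tilde\Xi+O\big(|\tilde\Xi(t)|+|\tilde\Xi(t-h)|\big)$$
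uniformly in $\Omega$ and $t$, where $\mathcal J$ is real and skew-symmetric with norm one. Since $\|e^{\Omega\mathcal Jt}\|\le e^{|\operatorname{Im}\Omega|t}$, Gronwall's inequality gives
$$|\tilde\Xi(t)|\le e^{(|\operatorname{Im}\Omega|+C)t}|\tilde\Xi(0)|.$$
For $|\Omega|\le1$ all coefficients of (7) are bounded, so the same estimate holds for $\Xi$. Hence $\alpha\ge-C$, and
$$|\eta_1(t;\Omega)|\le e^{(|\operatorname{Im}\Omega|+C)t}\,|\Xi(0)|\qquad(\Omega\in\mathbb C).\tag{8}$$

**Step 2: Growth for imaginary $\Omega$.** From now on take
$$\vartheta(0)=\mathbf 1/\sqrt2,\qquad \dot\vartheta(0)=0,\qquad \chi(0)=0.\tag{9}$$
This parallel swing satisfies (3) for every $l$, and $|\Xi(0)|=1$. A large imaginary frequency $\Omega=i\lambda$ corresponds to a short negative length, that is, to an inverted load. The following lemma shows that only the direct gain affects its growth rate at order $1/\lambda$.

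**Lemma 1.** *For $\lambda\ge\lambda_0$, the solution of (7) and (9) satisfies, as $t\to\infty$,*
$$\frac1t\log|\eta_1(t;i\lambda)|\ge\lambda-\frac1{2\lambda t}\int_0^tk(s)\,ds-\frac C{\lambda^2}-o(1).$$

The proof is given in Appendix A.

**Step 3: Comparison.** We use the Poisson inequality [13, Ch. II]. If $G\not\equiv0$ is bounded and analytic on the closed upper half-plane, then
$$\log|G(i\lambda)|\le\frac1\pi\int_{\mathbb R}\frac{\lambda\log|G(\Omega)|}{\lambda^2+\Omega^2}\,d\Omega .$$
By (8) and Lemma 1, this applies to $G(\Omega)=e^{i\Omega t}\eta_1(t;\Omega)$ for large $t$. Since $\eta_1$ is even,
$$\frac1t\log|\eta_1(t;i\lambda)|-\lambda\le\frac2\pi\int_0^\infty\frac{\lambda}{\lambda^2+\Omega^2}\cdot\frac1t\log|\eta_1(t;\Omega)|\,d\Omega .$$

For real $\Omega>0$, the last factor is at most $C$ by (8). Its upper limit is at most $-\alpha(\Omega)$, because $\eta_1$ is a linear function of $X$. Let $t\to\infty$ along a sequence on which the mean of $k$ tends to $\kappa$. Lemma 1 and the reverse Fatou lemma give
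$$-\frac\kappa{2\lambda}-\frac C{\lambda^2}\le-\frac2\pi\int_0^\infty\frac{\lambda\,\alpha(\Omega)}{\lambda^2+\Omega^2}\,d\Omega ,$$
which is (5). The weighted integral of $\alpha^-$ is finite. Moving it to the right side of (5) and letting $\lambda\to\infty$ yields (6) by monotone convergence. $\blacksquare$

**Corollary 1.** *In Theorem 1, suppose that $\kappa\le0$. Then the controller does not exponentially stabilize every length. If it is time-invariant and delay-free, and the closed-loop Jacobian is Hurwitz for one length, then hover is unstable on an open interval of lengths.*

**Proof:** If $\alpha>0$ everywhere, the left side of (6) is positive and the right side is not. In the second case, $\alpha>0$ on an interval by continuity of eigenvalues. Then (6) gives a length with $\alpha<0$. At that length the Jacobian has an eigenvalue with positive real part, and this persists for nearby lengths. $\blacksquare$

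***Remark 4:*** The corollary does not forbid stabilization on a bounded range of lengths, but (5) limits its quality. Suppose that $\kappa\le0$ and $\alpha\ge0$ on $[1/W,W]$, with $W$ large. Taking $\lambda=W^{1/3}$, and using $\alpha\ge-C$ outside the range, gives
$$\int_{1/W}^{W^{1/3}}\alpha\,d\Omega\le C'W^{-1/3}.$$
For a fixed gain bound and delay, the mean decay rate on any fixed band must therefore tend to zero as the range grows.

***Remark 5:*** Adaptive laws that satisfy Assumption 2 are covered, with $\zeta=0$ representing the initial estimate. Such a law may still converge after a transient that is not proportional to the initial error.

## 4 Control Development

### 4.1 Controllers That Approach the Bound

**Theorem 2.** *Let $d=a$, and let Assumption 1 hold. For all masses, every $\kappa>0$ and every $\epsilon>0$, there is a linear, time-invariant, delay-free controller that satisfies Assumption 2, has direct swing gain $\kappa$, exponentially stabilizes every $l>0$, and achieves*
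$$\int_0^\infty\alpha\,d\Omega\ge(1-\epsilon)\frac\pi4\kappa .$$

**Proof:** Put
$$Y=\frac{v_1^Te_y}{g\sigma^2},\qquad \nu=\frac{(v_1^T\mathbf 1)^2}{2\sigma^2}=1-\frac{v_1^TMv_1}{\sigma^2}\in(0,1).$$
By (3), $(Y,\vartheta,\psi,e_z)$ are coordinates for the linearized configuration. Equation (2) gives
$$
\begin{aligned}
\ddot\vartheta^{(1)}&=-\Omega^2(\vartheta^{(1)}+\psi^{(1)}), & \ddot Y&=(1-\nu)\vartheta^{(1)}+\psi^{(1)}+c_0\vartheta^{(2)},\\
\ddot\vartheta^{(2)}&=-\varrho^2\Omega^2(\vartheta^{(2)}+\psi^{(2)}), & \ddot\psi^{(j)}&=u^{(j)},
\end{aligned}
$$
for a constant $c_0$. The closed loop below is block triangular, so $c_0$ does not affect its eigenvalues. Let $\beta$ be a large parameter.

**Step 1: Vertical motion and second mode.** Take $f=f^*-e_z-\dot e_z$. Its decay rate is positive and independent of $l$ and $\beta$. Take also
$$u^{(2)}=-\beta\dot\psi^{(2)}-2\beta^2\psi^{(2)}-\beta^2\vartheta^{(2)}.$$
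With $\omega=\varrho\Omega$, the characteristic polynomial of the second mode is
$$s^4+\beta s^3+(2\beta^2+\omega^2)s^2+\beta\omega^2s+\beta^2\omega^2.\tag{10}$$
Its coefficients are positive and its third Hurwitz determinant is $\beta^4\omega^2>0$, so it is Hurwitz.

**Step 2: First mode.** Let $R(s)=s(1+3s)/(1+s)^3$. Then $R=s+O(s^3)$ at zero, $R=3/s+O(s^{-2})$ at infinity, and
$$\operatorname{Re}R(iw)=\frac{8w^4}{(1+w^2)^3},\qquad\int_0^\infty\operatorname{Re}R(iw)\,dw=\frac{3\pi}2.\tag{11}$$
Set $L=\nu^{-1/2}-1-\beta^{-3/2}$, which is positive for large $\beta$, and define
$$Z(s)=s+LR(s)+\beta^{-1/2}R(s/\beta),\qquad N=(s+1)^6(s+\beta)^6,\qquad D=NZ^2/s^2 .$$
By (11) and the minimum principle, $\operatorname{Re}Z(s)>0$ when $\operatorname{Re}s\ge0$ and $s\ne0$. Also $Z(0)=0$.

The function $D$ is a monic polynomial of degree 12. At zero, $N/D=\nu+O(s^2)$. At infinity, $D/N=1+\kappa_\beta s^{-2}+O(s^{-3})$, where $\kappa_\beta=6(L+\beta^{1/2})$. We can therefore write
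$$D=s^4D_0+s^2\ell_1+\ell_0,\qquad D-N=s^2P+(1-\nu)\ell_0 .$$
Here $\ell_0,\ell_1$ have degree at most one, $D_0$ is monic of degree 8, and $P$ has degree 8 and leading coefficient $\kappa_\beta$. Use an eighth-order realization of the proper controller
$$u^{(1)}=-\frac{P\,\vartheta^{(1)}+\ell_1\psi^{(1)}+\ell_0Y}{D_0}.\tag{12}$$
It does not depend on $l$, and its direct swing gain is $\kappa_\beta$.

With $\vartheta^{(2)}=0$, multiplying (12) by $s^2D_0$ gives $D\psi^{(1)}+(D-N)\vartheta^{(1)}=0$. The plant block has characteristic polynomial $s^4(s^2+\Omega^2)$. The closed-loop block, of order 14, therefore has characteristic polynomial
$$(s^2+\Omega^2)D-\Omega^2(D-N)=N\,(Z^2+\Omega^2).\tag{13}$$
Since $Z\neq\pm i\Omega$ on the closed right half-plane, (13) is Hurwitz for every $\Omega>0$. Thus every length is exponentially stabilized.

**Step 3: The integral.** Let $\underline\alpha$ be minus the largest real part of a closed-loop eigenvalue, so that $\alpha\ge\underline\alpha>0$. Fix $w>0$, put $\Omega=\beta w$, and let $\beta\to\infty$. The roots of (13) are the seven roots of
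$$H(s)=(s+1)^3(s+\beta)^3\big(Z(s)-i\beta w\big)$$
and their conjugates. Locally uniformly in $s$,
$$\beta^{-4}H(s)\to-iw(s+1)^3,\qquad \beta^{-7}H(\beta s)\to s^3(s+1)^3(s-iw).$$
Hence three roots tend to $-1$, three equal $-\beta+o(\beta)$, and the last is $s_*=i\beta w+o(\beta)$. Taking real parts in $Z(s_*)=i\beta w$ gives
$$\operatorname{Re}s_*=-\beta^{-1/2}\big(\operatorname{Re}R(iw)+o(1)\big).$$
The roots of (10) are $\beta$ times fixed numbers in the open left half-plane. Consequently $\beta^{1/2}\underline\alpha(\beta w)\to\operatorname{Re}R(iw)$. Fatou's lemma, (11) and $\kappa_\beta\sim6\beta^{1/2}$ now yield
$$\liminf_{\beta\to\infty}\frac1{\kappa_\beta}\int_0^\infty\underline\alpha\,d\Omega\ge\frac{3\pi/2}{6}=\frac\pi4 .$$

Finally, rescale time by a factor $c>0$. That is, replace $Z(s)$ by $cZ(s/c)$, replace $\beta$ in Step 1 by $c\beta$, and use the vertical gains $c^2$ and $c$. Both the direct gain and $\int\underline\alpha\,d\Omega$ are multiplied by $c^2$, so any $\kappa>0$ can be prescribed. $\blacksquare$

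### 4.2 Other Drone Separations

Let $d\ne a$ and $l>|d-a|/2$. At hover the bar is level, and
$$\theta_1=\theta_2=\gamma,\qquad \sin\gamma=\frac{d-a}{2l},\qquad T_1=T_2=T=\frac{m_3g}{2\cos\gamma},\qquad \tan\phi_2=\frac{m_3\tan\gamma}{2m_2+m_3}.\tag{14}$$
The hover attitude now reveals the cable length. This makes gain scheduling [14] possible.

**Theorem 3.** *Let $d>0$ and $d\ne a$, and let Assumption 1 hold. There is a smooth time-invariant dynamic controller, independent of $l$ and measuring only $e_\xi$ and $\phi_2$, that makes (14) locally exponentially stable for every $l>|d-a|/2$. It is defined on an open set containing all these equilibria.*

**Proof:** By (14), $l\mapsto\phi_2$ is a diffeomorphism onto an open interval. Let $\hat l(\phi_2)$ be its inverse, and let $f^*(l)$ be the hover thrusts. Apply the preliminary feedback $f=f^*(\hat l(\phi_2))+\tilde f$. Let $(A_l,B_l,C_l)$ be the resulting linearization, with inputs $(\tilde f,\tau)$ and output $e_\xi$.

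**Step 1: Structure of the linearization.** Let $\mathsf q$ be the variation of $(y_1,z_1,\theta_1,\theta_2,\theta_3)$, and let $\mathsf F\in\mathbb R^4$ be the variation of the two thrust vectors. Then
$$\mathsf M\ddot{\mathsf q}+\mathsf K\mathsf q=\mathsf C^T\mathsf F,\qquad e_\xi=\mathsf C\mathsf q .$$
The matrix $\mathsf K$ is the Hessian of the potential of gravity and the hover forces, which equals
$$-Tl\cos(\theta_1-\gamma)-Tl\cos(\theta_2-\gamma)-Ta\sin\gamma\cos\theta_3 .$$
The kernel of $\mathsf C$ is spanned by $\mathsf q_0=(0,0,1,-1,-2l\sin\gamma/a)$, so $\mathsf C$ is onto. This direction moves the bar's midpoint, so $\mathsf M$ is positive definite even when $J_3=0$. Moreover,
$$\mathsf q_0^T\mathsf K\mathsf q_0=2Tl\big(\cos^2\gamma+\tfrac da\sin^2\gamma\big)>0.\tag{15}$$
For every $s\in\mathbb C$, we also have
$$\mathsf C\mathsf q=0,\quad(s^2\mathsf M+\mathsf K)\mathsf q=0\quad\Longrightarrow\quad\mathsf q=0.\tag{16}$$
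Indeed, in such a mode the drones are fixed and their thrust vectors do not vary. By (1), the variation of $T_in_i$ vanishes. Since $T>0$, so does the variation of $n_i$, and both ends of the bar are fixed.

**Step 2: Controllability and observability.** Since $\mathsf M$ and $\mathsf K$ are symmetric, (16) is the Hautus test for controllability from $\mathsf F$. The map from variations of $(f,\phi)$ to $\mathsf F$ is invertible. Adding integrators at the inputs and applying feedback both preserve controllability. Hence $(A_l,B_l)$ is controllable.

Now consider an eigenvector of $A_l$ with eigenvalue $s$ and $e_\xi=0$. If $s\ne0$, then $\ddot\phi=0$ forces the attitude variations to vanish. Thus $\mathsf F=0$, and $\mathsf q=0$ by (16). If $s=0$, then $\mathsf K\mathsf q=\mathsf C^T\mathsf F$ and $\mathsf C\mathsf q=0$, so (15) gives $\mathsf q=0$. Then $\mathsf F=0$, and the attitude variations vanish again. Both cases are contradictory, so $(C_l,A_l)$ is observable.

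**Step 3: Scheduling.** Use the two Riccati equations with identity weights to choose $K_l,L_l$ such that $A_l+B_lK_l$ and $A_l+L_lC_l$ are Hurwitz. These gains are smooth in $l$ by the implicit function theorem, because the derivative of each equation at its unique stabilizing solution is an invertible Lyapunov operator. With $\hat l=\hat l(\phi_2)$, set
$$\dot\zeta=(A_{\hat l}+B_{\hat l}K_{\hat l}+L_{\hat l}C_{\hat l})\zeta-L_{\hat l}\,e_\xi,\qquad(\tilde f,\tau)=K_{\hat l}\,\zeta .$$
At the equilibrium, $\hat l=l$, $\zeta=0$ and $e_\xi=0$. Variations of $\hat l$ in these gains therefore do not enter the linearization, which is Hurwitz by the separation principle. $\blacksquare$

***Remark 6:*** Neither the gains nor the region of attraction are claimed to be uniform in $l$.

### 4.3 Asymptotic Stabilization with Vertical Cables

We return to $d=a$. When $\kappa=0$, inequality (6) leaves open the case $\alpha\equiv0$. The next controller realizes it. It keeps the vertical law of [1], which damps the swing at higher order, much as a varying length damps a pendulum [15]. Its horizontal feedback is too weak to undo that damping:
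$$
\begin{aligned}
f_i\cos\phi_i&=f_i^*-e_{z_i}-\dot e_{z_i}, & \tau_i&=-2\dot\phi_i-\phi_i+\varphi(e_{y_1},\zeta),\\
\dot\zeta&=(e_{y_1}-\zeta)^3, & \varphi(r,\zeta)&=-r^5-(r-\zeta)^5 .
\end{aligned}\tag{17}
$$

**Theorem 4.** *Let $d=a$, and let Assumption 1 hold. For every $l>0$, controller (17) makes hover locally asymptotically stable, and all errors are $O(t^{-1/3})$.*

**Proof:** Fix $l$, on which the constants below may depend. Let $r$ be the horizontal error of the total center of mass, and let $Q=(e_z,\vartheta,\dot e_z,\dot\vartheta)$. Then $(r,\dot r,\zeta,Q,\phi,\dot\phi)$ are local coordinates, and $e_{y_1}=r+O(|Q|)$. The horizontal thrusts are $(f_i^*+O(|Q|))\tan\phi_i$. By momentum balance and Galilean invariance,
$$\ddot r=\frac{\sum_i(f_i^*+O(|Q|))\tan\phi_i}{m_1+m_2+m_3},\qquad \dot Q=\mathcal G(Q)+O(|\phi|),\tag{18}$$
where the smooth field $\mathcal G$ describes the motion without horizontal thrust.

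**Step 1: Internal motion.** Let $E(Q)$ be the kinetic energy in the frame moving horizontally with the center of mass, plus
$$\tfrac12m_3gl\sum_i(1-\cos\vartheta_i)+\tfrac12|e_z|^2 .$$
Then $E\asymp|Q|^2$, and the energy balance gives $\dot E=-|\dot e_z|^2$ along $\mathcal G$.

**Lemma 2.** *Solutions of $\dot Q=\mathcal G(Q)$ with small $Q(0)$ satisfy $\int_0^1|\dot e_z|^2dt\ge c|Q(0)|^4$ for some $c>0$.*

The proof is given in Appendix B. Let $V_1(Q)$ be the integral of $E$ over one time unit of this flow, started at $Q$. It is smooth and satisfies
$$V_1\asymp|Q|^2,\qquad\nabla V_1=O(|Q|),\qquad\nabla V_1\cdot\mathcal G=-\int_0^1|\dot e_z|^2dt\le-c|Q|^4 .$$

**Step 2: Center of mass and attitudes.** Consider the nominal system
$$\ddot r=g\varphi(r,\zeta),\qquad\dot\zeta=(r-\zeta)^3.\tag{19}$$
The function $\dot r^2/(2g)+r^6/6+(r-\zeta)^6/6$ has derivative $-(r-\zeta)^8$. A solution with $r\equiv\zeta$ is constant, and hence zero. By LaSalle's theorem, (19) is asymptotically stable. It is homogeneous of degree 2 for the weights $(1,3,1)$ of $(r,\dot r,\zeta)$.

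Rosier's theorem [16] states that a continuous, homogeneous, asymptotically stable system has a strict homogeneous $C^1$ Lyapunov function of any degree exceeding the largest weight. Let $V_2$ be one of degree 6, and put $\mathcal N=V_2^{1/6}$. By homogeneity, $\dot V_2\le-c\mathcal N^8$ along (19), $\partial_{\dot r}V_2=O(\mathcal N^3)$ and $\partial_\zeta V_2=O(\mathcal N^5)$.

Put $\Pi=(\phi-\varphi(r,\zeta)\mathbf 1,\dot\phi)$. Let $V_3(\Pi)$ be a strict quadratic Lyapunov function of the system $\ddot\phi=-2\dot\phi-\phi$, evaluated at $\Pi$.

**Step 3: Interconnection.** Define the positive definite function
$$\varepsilon=\max\{V_1^{1/3},\,V_2^{1/6},\,V_3^{2/21}\}.$$
For small $\varepsilon$ we have $Q=O(\varepsilon^{3/2})$, $r,\zeta=O(\varepsilon)$, $\dot r=O(\varepsilon^3)$, $\Pi=O(\varepsilon^{21/4})$ and $\phi=O(\varepsilon^5)$. By (17) and (18), the errors in the two equations of (19) are $O(\varepsilon^{21/4})$ and $O(\varepsilon^{7/2})$. The attitude error is forced by
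$$\varphi(e_{y_1},\zeta)-\varphi(r,\zeta)=O(\varepsilon^{11/2}),\qquad \tfrac d{dt}\varphi(r,\zeta)=O(\varepsilon^7).$$
Along the full closed loop, therefore,
$$\dot V_1\le-c|Q|^4+C\varepsilon^{13/2},\qquad\dot V_2\le-c\mathcal N^8+C\varepsilon^{33/4},\qquad\dot V_3\le-c|\Pi|^2+C\varepsilon^{43/4}.$$
When $V_1$, $V_2$ or $V_3$ attains the maximum defining $\varepsilon$, its negative term has order $\varepsilon^6$, $\varepsilon^8$ or $\varepsilon^{21/2}$, respectively. In each case that term dominates. The upper Dini derivative thus satisfies $D^+\varepsilon\le-c\varepsilon^4$ near hover, which proves both claims. $\blacksquare$

## 5 Worked Example

This section locates a critical length for the testbed parameters of [1]: $m_1=m_2=1.5$ kg, $m_3=0.3$ kg, $g=9.8\ \mathrm{m/s^2}$, and horizontal gains $k_p=5.2$, $k_d=6$. Suppose that each attitude follows its command through $\omega_a^2/(s+\omega_a)^2$. This inner loop is illustrative and is not identified from the hardware. Here $\kappa=0$.

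The distance barrier does not affect the common horizontal motion, whose characteristic equation is
$$\Big(m_1s^2+\frac{(k_p+k_ds)\,\omega_a^2}{(s+\omega_a)^2}\Big)\Big(s^2+\frac gl\Big)+\frac{m_3g}{2l}s^2=0 .$$
At $s=i\varpi$, with $\varpi^2=\omega_a^2-2\omega_ak_p/k_d$, the controller term equals $k_d\omega_a/2$. An undamped oscillation therefore occurs at
$$l=\frac g{\varpi^2}\Big(1+\frac{m_3}{2m_1-k_d\omega_a/\varpi^2}\Big).$$
This length is about $0.45$ m for $\omega_a=6$ rad/s and $0.13$ m for $\omega_a=10$ rad/s. A faster inner loop moves the critical length. By Corollary 1, no redesign within Assumption 2 that keeps $\kappa=0$ can make every length exponentially stable.

## 6 Conclusion

For the planar drone-bar system with vertical cables, the net damping that a controller satisfying Assumption 2 can distribute over all cable lengths is at most $\pi\kappa/4$, and this constant is optimal. With drone measurements alone, the length-independent stability of [1] extends to the thrust and torque model in its local asymptotic form, but not in its exponential form. Any other level separation restores local exponential stabilization. The optimal bound on a finite range of lengths, and the case of nondifferentiable controllers, remain open.

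## Appendix A: Proof of Lemma 1

For $\Omega=i\lambda$, system (7) is real. All implied constants below are independent of $t$ and of $\lambda\ge1$. Define
$$p=\eta_1+\frac{\dot\eta_1}\lambda,\qquad q=\Big(\eta_1-\frac{\dot\eta_1}\lambda,\ \eta_2+\frac{\dot\eta_2}{\varrho\lambda},\ \eta_2-\frac{\dot\eta_2}{\varrho\lambda},\ \chi\Big).$$
Then $\eta_1=(p+q_1)/2$, $|\eta_2|+|\chi|\le C|q|$ and $|\Xi|\le C\lambda(|p|+|q|)$. System (7) becomes
$$
\begin{aligned}
\dot p&=\Big(\lambda-\frac k{2\lambda}\Big)p+\frac1\lambda\,O\big(|q|+|\Xi(t-h)|\big),\\
\dot q&=\lambda\operatorname{diag}(-1,\varrho,-\varrho,0,\dots,0)\,q+O\big(|p|+|q|+|\Xi(t-h)|\big).
\end{aligned}\tag{A.1}
$$
Since $v_1$ has positive entries, (9) gives $\eta_1(0)>|\eta_2(0)|$. Thus $p(0)>0$ and $|q(0)|\le\sqrt3\,p(0)$.

We claim that, for large $\lambda$ and all $t\ge0$,
$$|q(t)|<3p(t),\qquad|\Xi(t-h)|<p(t)/\lambda.\tag{A.2}$$
Both inequalities hold for small $t$. Let $[0,t_*)$ be the maximal half-open interval on which they hold. On this interval, (A.1) gives $\dot p/p=\lambda+O(1/\lambda)\ge\lambda/2$. The ratio $\varsigma=|q|/p$ therefore satisfies $D^+\varsigma\le-(1-\varrho)\lambda\varsigma+C$, so
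$$\varsigma(t)\le\sqrt3\,e^{-(1-\varrho)\lambda t}+C/\lambda\le2.\tag{A.3}$$

Suppose that $t_*$ is finite. By continuity, $p(t_*)>0$ and $|q(t_*)|\le2p(t_*)$. If $t_*<h$, the delayed state is zero. Otherwise,
$$|\Xi(t_*-h)|\le3C\lambda\,p(t_*-h)\le3C\lambda e^{-\lambda h/2}p(t_*)<p(t_*)/\lambda$$
for large $\lambda$. Thus (A.2) holds at $t_*$, and by right continuity it holds slightly beyond. This contradiction proves the claim.

Substituting (A.2) and (A.3) into (A.1) gives
$$\frac d{dt}\log p\ge\lambda-\frac{k(t)}{2\lambda}-\frac C{\lambda^2}-\frac C\lambda e^{-(1-\varrho)\lambda t}.$$
The last term is integrable. For large $\lambda$ and $t$, (A.3) also gives $\eta_1\ge p/4$. Integrating and dividing by $t$ proves the lemma. $\blacksquare$

## Appendix B: Proof of Lemma 2

Suppose that the lemma fails. Then there are solutions $Q_n$ with
$$\epsilon_n=|Q_n(0)|\to0,\qquad \delta_n=\|\dot e_z\|_{L^2(0,1)}=o(\epsilon_n^2).$$
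Along a subsequence, $Q_n/\epsilon_n$ converges uniformly on $[0,1]$ to a nonzero solution of the linearization
$$M_z\ddot{\bar e}_z=-\bar e_z-\dot{\bar e}_z,\qquad\ddot{\bar\vartheta}=-\frac glS\bar\vartheta .$$
Since $\delta_n/\epsilon_n\to0$, we have $\dot{\bar e}_z=0$, and hence $\bar e_z=0$. Thus $\bar\vartheta\not\equiv0$.

The geometry gives $z_3=\frac12(z_1+z_2)-\frac l2(\cos\vartheta_1+\cos\vartheta_2)$. The exact balance of vertical momentum is therefore
$$\frac{d^2}{dt^2}\sum_{i=1}^2\Big[\Big(m_i+\frac{m_3}2\Big)e_{z_i}+\frac{m_3l}2(1-\cos\vartheta_i)\Big]=-\sum_{i=1}^2(e_{z_i}+\dot e_{z_i}).$$
On $[0,1]$ we have $e_z(t)=e_z(0)+O(\delta_n)$. Integrating twice shows that $\sum_i(1-\cos\vartheta_i)$ lies within $O(\delta_n)$ of a polynomial of degree at most two, in the uniform norm.

Divide by $\epsilon_n^2$ and pass to the limit. These polynomials form a closed subspace, so $|\bar\vartheta|^2$ is one of them. On the other hand, orthonormality of $v_1,v_2$ gives
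$$|\bar\vartheta(t)|^2=a_1^2\cos^2(\Omega t+c_1)+a_2^2\cos^2(\varrho\Omega t+c_2)$$
for constants $a_j,c_j$. The frequencies $2\Omega$ and $2\varrho\Omega$ are distinct and positive, so this function is a polynomial only if $a_1=a_2=0$. This contradicts $\bar\vartheta\not\equiv0$. $\blacksquare$
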